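# Exact Block Encoding of Matrix Polynomials with Few Ancilla Qubits and Nearly Optimal Query Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko recently showed that a Laurent polynomial of degree $d$ in a unitary $U$ can be block encoded exactly after $O(d\log d)$ classical operations. The circuit has subnormalization $\sqrt2$, uses $\log_2d+3$ ancilla qubits, and makes $4d-1$ calls to each of controlled-$U$ and controlled-$U^\dagger$. We reduce all three overheads at once. For every fixed $\delta>0$, all large $d$, and every target bounded by one on the unit circle, we construct an exact block encoding with subnormalization at most $1+\delta$, at most $\delta\log_2d$ ancilla qubits, and at most $(1+\delta)d$ calls of each kind. It still needs only $O(d)$ gates and $O(d\log d)$ operations in exact real arithmetic. In the worst case, the subnormalization and the number of calls are optimal within a factor $1+\delta$. If an error $2^{-(\log_2d)^c}$ is allowed for a fixed $c\ge1$, then $O(\log\log d)$ ancilla qubits and $(1+o(1))d$ calls suffice, with subnormalization one and the same gate and time bounds.

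## I. Introduction

Quantum signal processing (QSP) [2,3] and its generalization GQSP [4] apply a bounded polynomial to a unitary with one ancilla qubit and the smallest possible number of queries. Their cost is classical. One must first approximate a complementary polynomial [5] and then extract phase factors, and the methods of [6,7] take $O(d\log^2d)$ operations for the second step.

Alase [8] replaced phase finding by interpolation. Ko [1] made that construction explicit and obtained an exact circuit in $O(d\log d)$ time. In exchange, the circuit makes about four times the optimal number of queries, can lose half of the success probability, and holds an index register of more than $\log_2d$ qubits.

In this work we show that exactness and fast compilation do not require these losses. For any fixed $\delta>0$ and large $d$, the first two shrink to a factor $1+\delta$ and the ancilla count shrinks to $\delta\log_2d$. The proof has two parts.

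1. We complete a polynomial exactly to a unit vector of $O(\log d)$ polynomials, without finding roots. This lets us erase the index register exactly and reuse it at every level of a recursion.
2. We reduce the target to many short QSP sequences that share their queries. The error of this reduction is a polynomial that we can compute, and we cancel it exactly.

The same reduction gives a circuit with $O(\log\log d)$ ancilla qubits and quasi-polynomially small error.

## II. Comparison to related work

Table I compares the constructions. The closest result is [1, Theorem 1]. Alase noted that the interpolation circuit can be run with $3d$ calls of each kind [8, Eq. (28)]. Widening its index intervals lowers the subnormalization but increases the number of queries; see, for example, [9, Eq. (D16)]. Neither change reduces the ancilla count.

| | GQSP [4–7] | Ko [1] | Corollary 1(a) | Theorem 2 |
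|---|---|---|---|---|
| Algorithmic error | Yes | No | No | $2^{-(\log_2d)^c}$ |
| Subnormalization | $1$ | $\sqrt2$ | $1+\delta$ | $1$ |
| Calls to each of c-$U$, c-$U^\dagger$ | $d$ | $4d-1$ | $(1+\delta)d$ | $(1+o(1))d$ |
| Ancilla qubits | $1$ | $\log_2d+3$ | $\delta\log_2d$ | $O(\log\log d)$ |
| Other gates | $O(d)$ | $O(d)$ | $O(d)$ | $O(d)$ |
| Classical time | $O(d\log^2d)$ plus completion | $O(d\log d)$ | $O(d\log d)$ | $O(d\log d)$ |

*Table I. Costs for a target bounded by one on the unit circle, using the ordinary FFT. In the last two columns $\delta$ and $c$ are fixed and $d$ is large. The column for [1] assumes that $d$ is a power of two.*

Several of our ingredients have precedents. Vasconcelos and Gilyén [10] erase the ancillas of a block encoding approximately, by completing it to a unitary and amplifying. Our erasure follows this plan, and Lemma 2 is what makes it exact for polynomials. Borrowing an index register while a flag certifies its value is the technique of conditionally clean ancillas [11].

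Magron et al. [12] obtain exact sums of Hermitian squares by compensating the error of a numerical decomposition. We compensate an error in a similar spirit, at the level of circuits. Phase factors selected by a register, and the window that we use for phase estimation, appear in piecewise QSVT [13]. The proof of Theorem 2 combines Kitaev's bitwise phase estimation [14] with unary iteration [15].

## III. Main Result

Let $\mathcal P_D$ be the set of Laurent polynomials $\sum_{|j|\le D}c_jz^j$ with $\|\cdot\|_\infty\le1$ on the unit circle. The target $f\in\mathcal P_d$ is given by its coefficients, and $m=\lceil\log_2d\rceil$.

**Definition 1.** A circuit $V$ with $a$ ancilla qubits is an $(\alpha,a,\epsilon)$-block encoding of $A$ if $\|A-\alpha\langle0^a|V|0^a\rangle\|\le\epsilon$. It is *exact* if $\epsilon=0$, and we then omit $\epsilon$. All work qubits are counted in $a$.

A *query* applies $U^{a_1-a_2}$, where $a_1,a_2$ are the values of two ancilla qubits. It costs one controlled-$U$ and one controlled-$U^\dagger$. A *gate* is an arbitrary one- or two-qubit unitary on the ancillas. Our circuits work for every unitary $U$, in particular for $U=e^{iH}$.

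Classical time counts operations on exact real numbers: arithmetic, comparisons, square roots, and trigonometric functions and their inverses. Fix $\gamma\in(0,1]$ such that a discrete Fourier transform (DFT) of length $N$ takes $O(N\log^\gamma N)$ operations. The FFT gives $\gamma=1$, and the recent preprint [16] gives $\gamma=1-10^{-13}$. Only Corollary 1(b) needs $\gamma<1$.

**Theorem 1 (Exact encoding).** There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and every integer $1\le k\le\sqrt m$. Given $f\in\mathcal P_d$, one can construct an exact
$$\Big(1+2^{-k},\ \frac mk+O(k\log m)\Big)\text{-block encoding of }f(U)$$
with at most $(1+2^{-k})d$ queries and $2^{O(k)}d$ gates, in classical time $2^{O(k)}\,d\,m^\gamma$.

**Corollary 1.** For $f\in\mathcal P_d$ and all sufficiently large $d$, exact block encodings of $f(U)$ can be constructed with the following costs.

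(a) For any fixed $\delta>0$: subnormalization at most $1+\delta$, at most $(1+\delta)d$ queries, at most $\delta\log_2d$ ancillas, $O(d)$ gates, and $O(d\log d)$ time.

(b) Using the DFT of [16]: subnormalization $1+o(1)$, $(1+o(1))d$ queries, $O(\log d/\log\log d)$ ancillas, $O(d\log^{1-\gamma}d)$ gates, and $O(d\log d)$ time.

(c) Subnormalization $1+o(1)$, $(1+o(1))d$ queries, $O(\sqrt{\log d\,\log\log d})$ ancillas, and $d^{1+o(1)}$ gates and time.

These follow from Theorem 1 by taking, respectively, a constant $k>2/\delta$, a small multiple of $\log m$, and $k=\lceil\sqrt{m/\log m}\rceil$.

**Theorem 2 (Doubly logarithmic ancilla count).** Fix $c\ge1$ and let $d$ be sufficiently large. Given $f\in\mathcal P_d$, one can construct a $(1,O(\log m),2^{-m^c})$-block encoding of $f(U)$ with $d+O(d/m^c)$ queries and $O(d)$ gates, in classical time $O(d\,m^\gamma)$.

**Corollary 2 (Block-encoded input).** Let $U_B$ be an exact $(1,a_H)$-block encoding of a Hermitian matrix $H$. Let $p$ be a complex polynomial of degree $d$, given by its Chebyshev coefficients, with $|p|\le1$ on $[-1,1]$. Theorems 1 and 2 then hold for $p(H)$, with $a_H+O(1)$ more ancillas and $O(d(a_H+1))$ more gates and operations. Each query becomes one controlled-$U_B$ and one controlled-$U_B^\dagger$. If $U_B$ is Hermitian, a single controlled-$U_B$ suffices.

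**Remark.** Ko normalizes by the maximum $\eta$ of $|f|$ on $4d$ nodes and obtains subnormalization $\sqrt2\eta$. This lies between $\|f\|_\infty$ and $\sqrt2\|f\|_\infty$, and reaches the upper value whenever $|f|$ peaks at a node. We come within a factor $1+\delta$ of $\|f\|_\infty$ for every $f$. The norm need not be known in advance: by Bernstein's inequality, the maximum on $N$ equally spaced nodes is at least $(1-\pi d/N)\|f\|_\infty$.

We write $\mathbf e(\theta)=e^{2\pi i\theta}$ and let $\|\theta\|_{\mathbb T}$ be the distance from $\theta$ to $\mathbb Z$. Every circuit is analyzed on an eigenvector of $U$ with eigenvalue $z=\mathbf e(\theta)$. The standard tools (T1)–(T5) are stated in Appendix A.

### A. Exact completion by few squares

We use the normalized Fejér kernel
$$\mathcal K_b(z)=\frac1b\sum_{|l|<b}\Big(1-\frac{|l|}b\Big)z^l=\Big(\frac{\sin\pi b\theta}{b\sin\pi\theta}\Big)^2 .$$
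It is nonnegative, and $\sum_{\zeta^b=w}\mathcal K_b(z/\zeta)=1$ whenever $|z|=|w|=1$.

**Lemma 1 (Splitting).** Let $h=\sum_{|j|\le D}c_jz^j$ and let $b\ge1$ be an integer. Define
$$h_\mu(z)=\sum_{|l|<b}\Big(1-\frac{|l|}b\Big)c_{\mu b+l}\,z^l,\qquad h^\sharp(z,w)=\sum_{|\mu|\le\lceil D/b\rceil}w^\mu h_\mu(z).$$
Then $h^\sharp(z,z^b)=h(z)$. Both $|h^\sharp|$ and every $|h_\mu|$ are at most $\|h\|_\infty$ for $|z|=|w|=1$, and $z^{\mu b}h_\mu$ has degree at most $D$.

*Proof.* Comparing coefficients gives $h^\sharp(z,w)=\sum_{\zeta^b=w}h(\zeta)\mathcal K_b(z/\zeta)$. This is a convex combination of values of $h$. When $w=z^b$, all its weight is on $\zeta=z$. Each $h_\mu(z)$ is a Fourier coefficient of $h^\sharp(z,\cdot)$, so it obeys the same bound. The degree claim follows from the definition. ∎

**Lemma 2 (Completion).** Let $D$ be a power of two and $h\in\mathcal P_D$. In time $O(D\log^\gamma 2D)$ one can compute Laurent polynomials $p_0=h/9,\ p_1,\dots,p_J$, with $J=O(\log 2D)$, such that
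$$\sum_{j=0}^J|p_j(z)|^2=1\qquad(|z|=1).$$
One also obtains powers of two $D_j\le2D$ and numbers $\beta_j>0$ with $p_j/\beta_j\in\mathcal P_{D_j}$, $\sum_jD_j=O(D)$ and $\sum_j\beta_j^2<2$.

*Proof.* Let $E$ be a Laurent polynomial that is real on the circle, with $\|E\|_\infty\le1/81$ and degree at most a power of two $D'$. Split it by Lemma 1 with $b=\max(1,D'/4)$, so that $E=\sum_{\mu=-4}^4z^{\mu b}E_\mu$. Expanding the nine squares gives
$$1+E=\frac1{18}\sum_{\mu=-4}^4\big|1+9z^{\mu b}E_\mu\big|^2+\frac12(1+E'),\qquad E'=-9\sum_{\mu=-4}^4|E_\mu|^2. \tag{1}$$
Here $\|E'\|_\infty\le81\cdot81^{-2}=1/81$. The degree of $E'$ is at most $2(b-1)\le D'/2$, and $E'$ is constant if $b=1$.

Start from $E^{(0)}=-|h|^2/81$ with $D'=2D$, and iterate (1), halving $D'$ each time. After $I=O(\log2D)$ steps we reach a constant $E^{(I)}\in[-1/81,0]$. Step $i$, for $0\le i<I$, contributes the nine polynomials
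$$(2^{-i}/18)^{1/2}\big(1+9z^{\mu b}E^{(i)}_\mu\big).$$
They have degree at most $2D/2^i$, and we take $\beta=\frac{10}9(2^{-i}/18)^{1/2}$ for each. The last polynomial is the constant $(2^{-I}(1+E^{(I)}))^{1/2}$, with $\beta=2^{-I/2}$. Taking $\beta_0=1/9$,
$$\sum_j\beta_j^2=\frac1{81}+\frac{100}{81}(1-2^{-I})+2^{-I}<2 .$$
Each step needs nine polynomial products, and their sizes decrease geometrically. ∎

### B. Reusing the index register

The next lemma achieves the ancilla count of Theorem 1, with a larger subnormalization and more queries. Put $\alpha_0=9\sqrt2$.

**Lemma 3.** Let $1\le k\le\sqrt m$, let $D\le2^m$ be a power of two, and let $h\in\mathcal P_D$. One can construct an exact $(\alpha_0,\ m/k+O(k\log m))$-block encoding of $h(U)$ with at most $\kappa D$ queries and gates, in time $\kappa Dm^\gamma$, where $\kappa=2^{O(k)}$.

*Proof.* Put $s=\lceil m/k\rceil$ and $T=2^s$. Since $T\ge2^{\sqrt m}$, any fixed polynomial in $m$ is $O(T)$. Fix a register $\mathsf I$ of $s+3$ qubits. We prove the following by induction on $j\le k$, with an absolute constant $C$.

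> For every power of two $D\le2T^j$, each $h\in\mathcal P_D$ has an exact encoding with subnormalization $\alpha_0$ that uses $\mathsf I$ and $O(j\log m)$ other qubits. It has at most $C^jD$ queries and gates and is found in time $C^jDm^\gamma$.

The case $j=k$ proves the lemma.

*Base case.* If $D\le2T$, apply (T3) to $h/9$, using the diagonal encoding (T2). This is the circuit of [1], and its $\log_2(4D)$ index qubits fit in $\mathsf I$.

*Erasing the register.* Assume the claim for $j$. Let $T\le b\le T^j$ be a power of two and let $g\in\mathcal P_b$. Complete $g$ by Lemma 2, and put $\beta=(\sum_i\beta_i^2)^{1/2}<\sqrt2$. On a new register $\mathsf G$ of $O(\log m)$ qubits, prepare $\sum_i(\beta_i/\beta)|i\rangle$.

For each $i$ in turn, apply the level-$j$ encoding of $p_i/\beta_i$, controlled on $\mathsf G=i$. These encodings exist because $D_i\le2T^j$. They can share their ancillas, because only one of them acts in each branch. The component of the result in which all ancillas outside $\mathsf G$ are zero is
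$$\frac1{\alpha_0\beta}\sum_ip_i(z)|i\rangle .$$
Its norm is $1/(\alpha_0\beta)>1/18$ for every $z$. Scale this amplitude to the constant $\lambda$ of (T4) and amplify. We obtain a circuit $\mathcal C_g$ that acts exactly as
$$|0\rangle_{\mathsf G}|0\rangle_{\mathsf I}|0\rangle_{\rm rest}\ \longmapsto\ \Big(\frac{g(z)}9|0\rangle+\sum_{i\ge1}p_i(z)|i\rangle\Big)_{\mathsf G}|0\rangle_{\mathsf I}|0\rangle_{\rm rest}. \tag{2}$$
Flags and reflections cost $m^{O(1)}=O(b)$ gates. Since $\sum_iD_i=O(b)$, the circuit has $O(C^jb)$ queries and gates and is found in time $O(C^jbm^\gamma)$.

*Inductive step.* Let $2T<D\le2T^{j+1}$. Put $b=\max(T,D/(2T))$ and $\nu=D/b$, so that $T\le b\le T^j$ and $\nu\le2T$. Form $h^\sharp$ by Lemma 1, and set
$$g_i(z)=h^\sharp\big(z,\mathbf e(i/4\nu)\big)\in\mathcal P_b\qquad(0\le i<4\nu).$$
All the $g_i$ are obtained from $O(b)$ DFTs of length $4\nu$.

Run (T3) for the unitary $U^b$ and degree $\nu$, keeping its index in $\mathsf I$. To supply the diagonal operator, perform the following steps for each $i$.

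1. Flip a new flag qubit if $\mathsf I=i$.
2. Controlled on the flag, XOR $i$ into $\mathsf I$, apply $\mathcal C_{g_i}$, and XOR $i$ into $\mathsf I$ again.
3. Repeat step 1.

On the branch $\mathsf I=i$, every round other than the $i$-th acts as the identity. In the $i$-th round, $\mathcal C_{g_i}$ receives the all-zero input. By (2) it returns $\mathsf I$ to zero, so the index is restored and the flag is cleared.

Projecting $\mathsf G$ onto zero therefore gives the diagonal entries $g_i(z)/9$. For fixed $z$, apply (T3) to the polynomial $w\mapsto h^\sharp(z,w)/9$ at $w=z^b$. The resulting block is $h^\sharp(z,z^b)/(9\sqrt2)=h(z)/\alpha_0$.

This level adds $O(\log m)$ qubits. It costs $O(D)+4\nu\cdot O(C^jb)=O(C^jD)$ queries and gates, and $O(C^jDm^\gamma)$ time. The implied constants do not depend on $C$, so a large enough $C$ closes the induction. ∎

### C. Reduction to short polynomials

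Let $L\ge32$ be a power of two with $L^5\le2^m$, and define
$$B=\frac{2^m}{L^2},\qquad N=8B,\qquad S=L^3,\qquad M=\frac NS,\qquad n=\Big\lceil\frac dB\Big\rceil+4L\le2L^2. \tag{3}$$
The operator $\Lambda(z)=\operatorname{diag}(z^{B/2},z^{-B/2})$ on a *signal qubit* costs $B/2$ queries.

**Lemma 4 (Local sequences).** Given $f\in\mathcal P_d$, one can compute $2\times2$ unitaries $R_{l,x}$, for $0\le l\le2n$ and $0\le x<N$, such that
$$\big|\langle0|R_{2n,x}\Lambda(z)R_{2n-1,x}\cdots\Lambda(z)R_{0,x}|0\rangle-f(z)\big|\le2^{-L}+8\cdot4^{-L}$$
whenever $\|\theta-x/N\|_{\mathbb T}\le1/(4B)$. The time is $O(dm^\gamma)+d(\log L)^{O(1)}$.

*Proof.* Let $\omega$ be the window $A_{4B}$ of (T5), rescaled to have integral one. Put
$$\chi(\theta)=\int_{-1/(2B)}^{1/(2B)}\omega(\theta-u)\,du .$$
This is a nonnegative trigonometric polynomial of degree less than $4LB$, and $\sum_{r=0}^{B-1}\chi(\theta+r/B)=1$. By (T5), $\chi(\theta)\ge1-4^{1-L}$ when $\|\theta\|_{\mathbb T}\le1/(4B)$. Define
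$$g_x(z^B)=\sum_{r=0}^{B-1}f\big(\mathbf e(\theta+r/B)\big)\,\chi(\theta+r/B-x/N).$$
The right side has period $1/B$ in $\theta$ and degree less than $d+4LB$. It is also a convex combination of values of $f$. Hence $g_x\in\mathcal P_n$. On the stated arc the term $r=0$ has weight at least $1-4^{1-L}$, so $|g_x(z^B)-f(z)|\le8\cdot4^{-L}$.

The coefficient of $w^l$ in $g_x(w)$ is $B\sum_jc_{lB-j}\,\hat\chi_j\,\mathbf e(-jx/N)$. Write $j=j_0+8Bj_1$ with $0\le j_0<N$. For each $j_0$, the sums over $j_1$ form a convolution of length $O(n)$. For each $l$, the sums over $j_0$ form a DFT of length $N$. The $\hat\chi_j$ are obtained from a DFT of length $O(LB)$. Since $nN=O(d)$, all this takes $O(dm^\gamma)$ time.

Finally, apply Lemma 6 of Appendix B to each $g_x$, with $\eta=2^{-L}$. ∎

We avoid storing the whole address $x$. Write $x=Sy+t$ with $0\le t<S$ and $0\le y<M$; only $t$ will be stored. Say that $t$ *fits* $\theta$ if $\|M\theta-t/S\|_{\mathbb T}<2/S$. In that case there are unique $y$ and $\xi$ with
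$$M\theta\equiv y+t/S+\xi\pmod M,\qquad|\xi|<2/S, \tag{4}$$
and $x=Sy+t$ satisfies $\|\theta-x/N\|_{\mathbb T}<1/(4B)$.

A *selector of accuracy $\sigma$* for layer $l$ is a circuit $X_l$ that is controlled by $t$ and acts on the signal qubit and on its own ancillas. We require that its $2\times2$ block $\rho_{l,t}(z)$, with those ancillas projected onto zero, satisfies
$$\|\rho_{l,t}(z)-R_{l,Sy+t}\|\le\sigma\qquad\text{whenever }t\text{ fits }\theta .$$

**Lemma 5 (Assembly).** Suppose that $X_0,\dots,X_{2n}$ are selectors of accuracy $\sigma$ that use the same $a=O(m)$ ancillas. Then one can construct an exact $(1,a+O(\log L))$-block encoding of $\tilde f(U)$, where $\tilde f$ is the Laurent polynomial (5) below and
$$\|\tilde f-f\|_\infty\le(2n+1)\sigma+2^{1-L}.$$
Besides one use of each selector, the circuit needs $d+O(d/L)$ queries and $(Lm)^{O(1)}$ gates.

*Proof.* Apply the phase estimation (T5) to $U^M$ with $W=S$ and $K=2LS$. This produces $\sum_u\phi_u(z^M)|u\rangle$. Let $t=\lfloor uS/K\rfloor$, the leading bits of $u$. Apply $X_0,\Lambda,X_1,\dots,\Lambda,X_{2n}$, and then undo the phase estimation.

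After each selector, increment a counter if the selector's ancillas are nonzero; this is the compression gadget of [17]. The counter has more than $2n+1$ values, so it ends at zero only if those ancillas were zero every time. The block of the whole circuit is therefore
$$\tilde f(z)=\sum_u|\phi_u(z^M)|^2\,\langle0|\rho_{2n,t}(z)\Lambda(z)\cdots\Lambda(z)\rho_{0,t}(z)|0\rangle . \tag{5}$$

By (T5), the values $u$ whose $t$ does not fit have total weight at most $K16^{-L}$. For the other values, all factors are contractions, so telescoping and Lemma 4 apply. The error is at most
$$(2n+1)\sigma+2^{-L}+8\cdot4^{-L}+2K16^{-L}\le(2n+1)\sigma+2^{1-L}.$$
The number of extra queries is at most $nB+2KM\le d+(36L+1)B=d+O(d/L)$. ∎

### D. The proof of the main result

*Proof of Theorem 1.* Let $\kappa$ be as in Lemma 3. Take $L=2^{C_1k}\ge\kappa$, with $C_1$ a large absolute integer. Since $k\le\sqrt m$, we have $L^5\le2^m$ once $m\ge m_0$.

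*Step 1: selectors whose blocks are known exactly.* Define the matrix polynomial
$$\pi_{l,t}(z)=\sum_{y=0}^{M-1}\mathcal K_M\big(z\,\mathbf e(-(Sy+t)/N)\big)\,R_{l,Sy+t}.$$
It has degree less than $M$, and its coefficients are obtained from DFTs of length $M$. It is a convex combination of unitaries, so its norm is at most one.

If $t$ fits $\theta$, the term with $y$ as in (4) has weight at least $(\sin\pi\xi/\pi\xi)^2\ge1-14/S^2$. Hence $\|\pi_{l,t}(z)-R_{l,Sy+t}\|\le28/S^2$.

The four Pauli coefficients of $\pi_{l,t}$ lie in $\mathcal P_M$. Lemma 3 and (T1) thus give an exact encoding of $\pi_{l,t}/(4\alpha_0)$. Scale it to $\lambda\pi_{l,t}$ and apply (T4). The block becomes
$$\rho_{l,t}=\pi_{l,t}\,\Phi(\pi_{l,t}^\dagger\pi_{l,t}).$$
The map $\pi\mapsto\pi\Phi(\pi^\dagger\pi)$ is a fixed polynomial map that fixes every unitary, and it is Lipschitz on contractions. Thus $\rho_{l,t}$ is within $O(S^{-2})$ of $R_{l,Sy+t}$ whenever $t$ fits.

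Combine the $S$ circuits for the different values of $t$ by (T1), so that they share their queries. This gives a selector with accuracy $O(L^{-6})$ and $O(\kappa M)$ queries.

By Lemma 5 we obtain an exact encoding of a polynomial $\tilde f$, with
$$q_0=d+O(d/L)+O(n\kappa M)=d+O(d/L)$$
queries and $\|f-\tilde f\|_\infty\le\tau$, where $\tau=C_2L^{-4}$ for an absolute constant $C_2$. The degree of $\tilde f$ is at most $q_0$, since each query raises the degree by at most one.

*Step 2: cancelling the error.* Every factor in (5) is a polynomial with known coefficients. We can therefore compute $r=f-\tilde f$ exactly, using $L^{O(1)}$ polynomial products of degree $O(d)$. Split $r$ by Lemma 1:
$$f=\tilde f+\sum_{|\mu|\le\lceil q_0/B\rceil}z^{\mu B}r_\mu(z),\qquad r_\mu/\tau\in\mathcal P_B .$$
For each $\mu$, apply $U^{\mu B}$ and then the circuit of Lemma 3 for $r_\mu/\tau$. This encodes $z^{\mu B}r_\mu/(\alpha_0\tau)$ with at most $q_0+B+\kappa B=d+O(d/L)$ queries.

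Take a linear combination of these circuits by (T1). The circuit for $\tilde f$ has weight $1$, and each of the other $O(L^2)$ circuits has weight $\alpha_0\tau$. The total weight is $1+O(L^{-2})$, which is less than $1+2^{-k}$ for large $C_1$. Add a branch with zero block to make the total exactly $1+2^{-k}$. The resulting block is $f(z)/(1+2^{-k})$.

*Step 3: costs.* The branches share their queries, so the total is $d+O(d/L)\le(1+2^{-k})d$ for large $C_1$. They also share their ancillas, so only $O(\log L)=O(k)$ qubits are added to those of Lemma 3. That lemma is invoked $L^{O(1)}$ times, and (T1) multiplies the gate count by $L^{O(1)}$. Together with Lemma 4 and the computation of $r$, this gives $2^{O(k)}d$ gates and $2^{O(k)}dm^\gamma$ time. ∎

Theorem 2 uses different selectors and is proved in Appendix C.

*Proof of Corollary 2.* First let $U_B$ be Hermitian. Let $Z_0$ be the reflection about the zero state of its ancillas, and put $W_H=Z_0U_B$. The zero block of $W_H^j$ is the Chebyshev polynomial $T_{|j|}(H)$ [18]. Hence the zero block of $f(W_H)$, for $f(z)=p((z+z^{-1})/2)\in\mathcal P_d$, is $p(H)$.

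Since $W_H^{-1}=U_BZ_0$, a query to $W_H$ consists of one controlled-$U_B$ between two controlled reflections, as in [19]. Each reflection costs $O(a_H+1)$ gates with $O(1)$ scratch qubits [20].

If $U_B$ is not Hermitian, replace it by $|0\rangle\langle1|\otimes U_B+|1\rangle\langle0|\otimes U_B^\dagger$, conjugated by a Hadamard gate on the new qubit. This is a Hermitian block encoding of $H$. ∎

## IV. Discussion

The construction behind Theorem 1 is summarized below.

> **Algorithm 1: Exact circuit construction with few ancillas.**
> *Input:* $f\in\mathcal P_d$ and $k$.
> 1. Compute the local sequences $R_{l,x}$ (Lemma 4).
> 2. Encode the interpolants $\pi_{l,t}$ by Lemma 3, amplify them, and assemble the result (Lemma 5).
> 3. Compute $\tilde f$ from (5), split $f-\tilde f$, and encode its pieces by Lemma 3.
> 4. Output the linear combination of the circuits from steps 2 and 3.

### A. Optimality

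**Proposition 1.** Let $f=\sum_{|j|\le d}c_jz^j$. Suppose that a circuit is an exact $(\alpha,a)$-block encoding of $f(U)$ for every unitary $U$. Then $\alpha\ge\|f\|_\infty$. If $c_dc_{-d}\ne0$, it makes at least $d$ calls to each of controlled-$U$ and controlled-$U^\dagger$. For $f$ outside a set of measure zero, it has at least $d/4$ gates.

*Proof.* Take $U=zI$. An entry of a unitary has modulus at most one, which gives the first claim. A call to $U$ raises the largest exponent of $z$ by at most one, and a call to $U^\dagger$ lowers the smallest exponent by at most one. This gives the second claim.

For a fixed layout with $G$ gates, the coefficients of $f$ depend smoothly on at most $16G+1$ real parameters, including $\alpha$. They fill a null subset of $\mathbb R^{4d+2}$ unless $16G+1\ge4d+2$. There are only countably many layouts. ∎

Thus Corollary 1(a) is optimal within a factor $1+\delta$ in subnormalization and queries, and within a constant factor in gates.

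### B. Limitations

The results are asymptotic, and their constants are large. They are stated in exact arithmetic; we have not proved an analogue of the floating-point stability theorem of [1]. GQSP still uses fewer ancillas and slightly fewer queries when its preprocessing cost and error are acceptable.

We prove no lower bound on the number of ancillas. In particular, we do not know whether exactness, $O(d)$ gates and $O(d\log d)$ time can all be kept with $o(\log d)$ ancillas. Corollary 1(b) relaxes the gate bound slightly, and Theorem 2 relaxes exactness.

## Appendix A: Review of standard tools

**(T1) Control and linear combination.** A multiply controlled NOT or $Z$ gate on $w$ qubits costs $O(w^2)$ gates [20]. A circuit can be controlled on a flag at a constant-factor cost. To do so, control each gate, and replace the control bits of each query by their ANDs with the flag, held in two scratch qubits. One extra qubit multiplies a block by any constant in $[0,1]$.

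Suppose that $V_1,\dots,V_r$ act on the same ancillas, and that each has at most $q$ queries and $G$ gates. Then $\sum_j|j\rangle\langle j|\otimes V_j$ costs $q$ queries and $O(r^2(G+q))$ gates. Indeed, let every circuit copy its control bits to one common pair of qubits around each query. Pad the circuits with queries in which this pair is zero, and apply the gates between consecutive queries controlled on $j$. Preparing and unpreparing the register $j$ then encodes any convex combination of the blocks [21].

**(T2) Diagonal encoding.** A diagonal contraction of dimension $N=2^w$ is encoded exactly by two uniformly controlled rotations [1, Lemma 1]. A uniformly controlled one-qubit unitary with $N$ entries costs $O(N)$ gates and $O(N\log N)$ time, and so does preparing a state of dimension $N$ [22].

To lower the time for a diagonal encoding, divide the entries into groups of size $\Theta(w^2)$ according to their leading index bits. Treat each group under a flag that tests those bits. This takes $O(N)$ gates and $O(N\log\log N)$ time, with two qubits besides the index.

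**(T3) Interpolation [8, Lemma 9].** Let $\nu$ be a power of two and let $V$ be a unitary. On $\log_2(4\nu)$ qubits, let $F_{\rm in}$ prepare the uniform superposition of $0\le j<4\nu$, apply $V^j$, and apply the inverse quantum Fourier transform. Define $F_{\rm out}$ in the same way with $\nu\le j<3\nu$. Each uses $O(\nu)$ gates and controlled calls to $V$. For an eigenvalue $w$ of $V$ and any Laurent polynomial $p$ of degree at most $\nu$,
$$\langle0|F_{\rm out}^\dagger\operatorname{diag}\big(p(\mathbf e(i/4\nu))\big)_{0\le i<4\nu}\,F_{\rm in}|0\rangle=p(w)/\sqrt2 .$$

**(T4) Amplification [3].** Put $\lambda=\sin(\pi/162)$, so that $\lambda<1/(4\alpha_0)$. Let $\Phi$ be the polynomial defined by $s\,\Phi(s^2)=\sin(81\arcsin\lambda s)$; thus $\Phi(1)=1$.

Suppose that $\Pi_1V\Pi_0=\lambda\rho$ for projectors $\Pi_0,\Pi_1$ and a unitary $V$. Then 81 alternating uses of $V$ and $V^\dagger$, separated by reflections about these projectors, give a unitary with block $\rho\,\Phi(\rho^\dagger\rho)$. In particular, if $\rho$ is a unit column vector, that vector is prepared exactly.

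**(T5) Windows and phase estimation.** For powers of two $W,L\ge2$, put $K=2LW$ and
$$A_W(\xi)=\Big(\frac{\sin\pi W\xi}{W\sin\pi\xi}\Big)^{2L}=\sum_{|j|\le L(W-1)}a_j\,\mathbf e(j\xi).$$
There are at most $K$ coefficients, and they are nonnegative with sum one. Hence $\|a\|_2\ge K^{-1/2}$. Since $A_W\ge0$, we also have $\int_0^1A_W=a_0=\max_ja_j\ge1/K$.

Moreover $A_W(\xi)\le(2W\|\xi\|_{\mathbb T})^{-2L}$. The integral of $A_W$ over $\|\xi\|_{\mathbb T}\ge1/W$ is therefore at most $2\cdot4^{-L}/(W(2L-1))$, which is at most $4^{1-L}\int_0^1A_W$.

For phase estimation of $V$, prepare the state proportional to $\sum_ja_{j-L(W-1)}|j\rangle$ on $\log_2K$ qubits, apply $V^j$, and apply the inverse quantum Fourier transform. This takes $K-1$ controlled calls and $O(K)$ gates. At the eigenvalue $\mathbf e(\vartheta)$, the amplitude $\phi_u$ of $|u\rangle$ is an explicit polynomial in the eigenvalue, and
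$$|\phi_u|=\frac{A_W(\vartheta-u/K)}{\sqrt K\,\|a\|_2}\le A_W(\vartheta-u/K).$$
The outcomes with $\|\vartheta-u/K\|_{\mathbb T}\ge1/W$ thus have total probability at most $K16^{-L}$.

## Appendix B: Phase factors for short polynomials

We follow the root-finding approach of Haah [23] and the divide-and-conquer layer stripping of [6]. We use Pan's theorem [24] in the following form. The roots of a degree-$p$ polynomial whose roots all lie in the unit disk can be approximated within $2^{-b}$, with multiplicities, in $p(\log(pb))^{O(1)}$ operations.

**Lemma 6.** Let $g\in\mathcal P_n$ with $n\ge2$, let $0<\eta<1/4$, and put $\Delta=\operatorname{diag}(w^{1/2},w^{-1/2})$. In time $n\big(\log(n\log\eta^{-1})\big)^{O(1)}$ one can compute unitaries $R_0,\dots,R_{2n}$ with
$$|\langle0|R_{2n}\Delta\cdots\Delta R_0|0\rangle-g(w)|\le\eta\qquad(|w|=1).$$

*Proof.* Put $p=2n$. Start from $(1-\eta/2)w^ng(w)$, and increase the moduli of its coefficients of $w^0$ and $w^p$ by $\eta/8$ each. The resulting polynomial $P$ satisfies $\|P-w^ng\|_\infty\le3\eta/4$ and $1-|P|^2\ge\eta/4$ on the circle.

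*Complement.* On the circle, $Y(w)=w^p(1-|P(w)|^2)$ is a polynomial of degree $2p$. Its coefficients have modulus at most one, and its leading coefficient has modulus at least $\eta^2/64$. Its roots therefore have modulus at most $1+64/\eta^2$. Also $|Y'|\le9p^2$ for $|w|\le1+1/(2p)$, so the roots are at distance at least $\eta/(36p^2)$ from the circle.

Let $Q(w)=Q_0\prod_{|\zeta|>1}(1-w/\zeta)$, where the product is over the roots outside the circle. Choose $Q_0>0$ so that $|Q(1)|^2=1-|P(1)|^2$. By the Fejér–Riesz theorem, $|P|^2+|Q|^2=1$ on the circle. Since $Q$ has no zeros in the disk, $Q_0\ge\sqrt\eta/2$.

After rescaling $Y$, Pan's theorem gives the roots within $2^{-b}$. For the value of $b$ chosen below, this identifies the outer roots. A product tree then gives the coefficients of $Q$ within $2^{-b}(p/\eta)^{O(p)}$, in $O(p\log^2p)$ further operations.

*Layer stripping.* First consider exact data $v=(P,Q)^{\mathsf T}$. Put
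$$R=\frac1{\|v(0)\|}\begin{pmatrix}\overline{Q(0)}&P(0)\\-\overline{P(0)}&Q(0)\end{pmatrix}.$$
The first entry of $R^\dagger v$ vanishes at $w=0$. Because $\|v\|=1$ on the circle, the coefficient of $w^p$ in $v$ is orthogonal to $v(0)$. So the second entry of $R^\dagger v$ has degree less than $p$.

Thus $v=R\operatorname{diag}(w,1)v'$, where $v'$ is a unit vector of degree at most $p-1$. The constant term of its second entry is $\|v(0)\|\ge\sqrt\eta/2$, so this lower bound persists. After $p$ steps a constant unit vector remains, which we write as $R_0|0\rangle$. Dividing by $w^n$ gives the required product for $w^{-n}P$.

Now run the same recursion on the approximate coefficients, discarding the top coefficient at each step. The exact coefficient vectors have norm at most one, and $\|v(0)\|\ge\sqrt\eta/2$ throughout. Each step therefore multiplies the largest coefficient error by $O(\eta^{-1/2})$. A choice $b=O(p\log(p/\eta))$ puts every computed unitary within $\eta/(4(p+1))$ of the exact one. The total error is then at most $\eta$.

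The first $j$ steps depend only on the first $j$ coefficients. We can therefore perform the first half of the steps recursively, apply their combined $2\times2$ polynomial matrix by FFT, and recurse on the second half. This takes $O(p\log^2p)$ operations. ∎

## Appendix C: The proof of Theorem 2

Let $L$ be the least power of two that is at least $m^c+2$, and use the parameters (3). For large $d$ we have $L\ge32$ and $L^5\le2^m$. We construct selectors that never store $y$. They search the binary tree of its possible values, starting from the least significant bit, and record only how many bits have matched.

Put $r=\log_2M$ and introduce a counter with values $0,\dots,r$, initially zero. Fix $t$ and $\theta$ such that $t$ fits $\theta$. Let $y_0,\dots,y_{r-1}$ be the bits of $y$ in (4).

**Testing one bit.** For $0\le j<r$ and $0\le v<2^j$, consider the unitary
$$V_{j,v}=\mathbf e\Big(-\frac{v+t/S}{2^{j+1}}\Big)\,U^{M/2^{j+1}}.$$
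If $y\equiv v\pmod{2^j}$, then by (4) its eigenphase is $y_j/2+\xi/2^{j+1}$ modulo one. This is within $1/8$ of $y_j/2$.

For $\beta\in\{0,1\}$, define the test $\mathcal T_{j,v,\beta}$ as follows.

1. Apply (T5) to $V_{j,v}$, with $W=8$ and $K=16L$.
2. Swap the counter values $j$ and $j+1$ if the XOR of the two leading outcome bits equals $\beta$.
3. Undo step 1.

The XOR equals $y_j$ whenever the estimate is at distance less than $1/4$ from $y_j/2$. So if $y\equiv v\pmod{2^j}$, the test acts on a zero estimation register within error $8\sqrt L\,4^{-L}$ of the ideal test, which swaps exactly when $y_j=\beta$. If the counter is outside $\{j,j+1\}$, the test is exactly the identity.

The phase depending on $t$ needs $O(\log^2L)$ controlled phase gates, and the swap needs $O(\log^2m)$ gates. A test thus costs $O(L)$ gates and $O(LM/2^j)$ queries.

**The search.** Define the circuit $\mathrm{Visit}(j,v)$ recursively.

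- If $j=r$, apply $R_{l,Sv+t}$ to the signal qubit, controlled on $t$ and on the counter being $r$.
- If $j<r$, then for $\beta=0,1$ in turn apply $\mathcal T_{j,v,\beta}$, then $\mathrm{Visit}(j+1,v+\beta2^j)$, and then $\mathcal T_{j,v,\beta}$ again.

Set $X_l=\mathrm{Visit}(0,0)$. With ideal tests, induction gives the following invariant. When $\mathrm{Visit}(j,v)$ starts, the counter is at most $j$, with equality exactly when $y\equiv v\pmod{2^j}$. When it returns, the counter has its starting value.

Consequently a test meets a counter in $\{j,j+1\}$ only when $y\equiv v\pmod{2^j}$, which is the case analyzed above. Exactly one leaf acts, and it applies $R_{l,Sy+t}$. There are fewer than $4M$ tests. Replacing the ideal tests by the actual ones one at a time shows that $X_l$ is a selector of accuracy
$$\sigma=32M\sqrt L\,4^{-L}.$$

**Error.** Since $L\ge m$ and $L\ge32$,
$$(2n+1)\sigma\le1280\,L^{-5/2}\,2^m4^{-L}\le2^{-L}.$$
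Lemma 5 then gives a total error of at most $3\cdot2^{-L}\le2^{-m^c}$.

**Costs.** The $2^j$ nodes at depth $j$ use $O(LM)$ queries in total. All selectors together therefore use
$$O(n\,m\,LM)=O(dm/L^2)=O(d/L)$$
queries. With Lemma 5, the total is $d+O(d/m^c)$.

Each selector has $O(ML)$ gates in its tests and, by (T2), $O(MS)$ gates in its leaves. The total gate count is $O(nN)=O(d)$. There are only a constant number of registers, each with $O(\log L)=O(\log m)$ qubits.

Computing the gates at the leaves takes $O(nN\log S)$ time. Together with Lemma 4, the classical time is $O(dm^\gamma)+d(\log m)^{O(1)}=O(dm^\gamma)$. ∎
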